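# Starting Over Is Optimal: The Complexity of Nonconvex–Quasiconcave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees for minimax optimization require a concave inner problem. Concavity is generally lost when the payoff passes through a saturating link or is divided by a normalizer, but quasiconcavity often survives. We determine the first-order oracle complexity of smooth nonconvex–quasiconcave minimax optimization up to universal constants. Consider an $L$-smooth payoff whose inner gradient vanishes only at inner maximizers, an $n$-dimensional inner domain of diameter $D$, and an initial gap $\Delta$. Finding an $\epsilon$-stationary point of the primal function takes

$$
\Theta\!\left(\frac{L\Delta}{\epsilon^2}\cdot n\ln\Big(1+\frac{L^2D^2}{n\epsilon^2}\Big)\right)
$$

queries. In high dimension this is $\Theta(L^3D^2\Delta\,\epsilon^{-4})$. Combining earlier methods gives $\mathcal O(\epsilon^{-8})$, while the concave case has exponent $3$. The upper bounds are attained by a deterministic method, **BallGDA**, and its centroid variant **BallGDA-C**. The lower bound holds for all randomized algorithms. We also obtain the optimal complexity of smooth quasiconcave maximization under convex constraints.

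## 1 Introduction

Many learning problems pit a model against an adversary that selects a perturbation, a reweighting of the data, or an environment. The model is usually nonconvex in its parameters, so the realistic goal is a stationary point of the worst-case loss. The cost of reaching it depends on the adversary's problem. With no structure, even first-order stationary pairs require exponentially many queries [3]. With a concave inner problem, $\widetilde{\mathcal O}(\epsilon^{-3})$ queries suffice [12, 20], and recent lower bounds show that this exponent is correct [16, 21].

Concavity, however, is fragile. It is not preserved when a concave score is passed through a sigmoid, and it fails for most ratios of affine functions. These payoffs are still *quasiconcave*: their superlevel sets are convex. Quasiconcavity is the hypothesis of Sion's minimax theorem [19], and it allows a single player to find a global optimum with normalized gradient steps [7, 10, 15]. Yet a quasiconcave function can have arbitrarily small gradients far from its optimum. It therefore satisfies no uniform Polyak–Łojasiewicz condition, and the corresponding minimax theory [22] does not apply.

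One can solve the inner problem by normalized ascent before every descent step [8], at a total cost of $\mathcal O(\epsilon^{-8})$. For concave problems, such nested schemes are far from optimal, because the inner player can accelerate and reuse earlier work. This leads to the following question.

> **How many gradient queries does smooth nonconvex minimax optimization require when the inner problem is only quasiconcave, and can the concave rate be retained?**

### 1.1 Main Contribution

We answer the first part up to universal constants, for every inner dimension, and the second part negatively.

- We develop **BallGDA**, which uses $\mathcal O(L^3D^2\Delta\epsilon^{-4})$ queries. Its main ingredient is a normalized ascent step for constrained problems. The step searches for the center of a large ball of good points, and this center may lie outside the feasible set. A centroid variant, **BallGDA-C**, is optimal in every inner dimension $n$.
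- We prove a matching lower bound for randomized algorithms. It holds even if each query reveals the payoff on a small neighborhood of the query point. The hard instance forces $\Omega(L\Delta/\epsilon^2)$ independent inner searches. Hence no warm start, tracking rule, or single-loop scheme beats restarting by more than a constant factor.
- We show that maximizing a smooth quasiconcave function over a convex set to accuracy $\delta$ takes $\Theta\big(n\ln(1+LD^2/(n\delta))\big)$ queries. The $\mathcal O(1/\delta)$ rate of Hazan et al. [7] therefore extends to active constraints, and it cannot be accelerated.

**Table 1.** Queries needed for an $\epsilon$-stationary point. Only the dependence on $\epsilon$ and $n$ is shown.

| Result | Inner problem | Queries |
|---|---|---|
| Two-timescale GDA [11] | concave | $\mathcal O(\epsilon^{-6})$ |
| Proximal methods [12, 20] | concave | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
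| Deterministic lower bounds [16, 21] | concave | $\Omega(\epsilon^{-3})$ |
| Max-oracle descent with normalized ascent† | quasiconcave | $\mathcal O(\epsilon^{-8})$ |
| The same, with inactive constraints† | quasiconcave | $\mathcal O(\epsilon^{-6})$ |
| **BallGDA (this paper)** | quasiconcave | $\mathcal O(\epsilon^{-4})$ |
| **BallGDA-C (this paper)** | quasiconcave | $\mathcal O\big(\epsilon^{-2}n\ln(1+\frac1{n\epsilon^2})\big)$ |
| **Randomized lower bound (this paper)** | quasiconcave | $\Omega\big(\epsilon^{-2}n\ln(1+\frac1{n\epsilon^2})\big)$ |

† These rows combine [8] with [7, 15]. They also require a bound on the gradients.

### 1.2 Comparisons with Prior Approaches

We know of no earlier bound specific to this class, so Table 1 lists what follows from published components. Jin et al. [8] use $\mathcal O(\epsilon^{-4})$ inner maximizations, each to accuracy $\delta=\Theta(\epsilon^2)$. Normalized ascent supplies each one in $\mathcal O(\delta^{-2})$ steps [15], or in $\mathcal O(\delta^{-1})$ steps if the maximizer is unconstrained [7].

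BallGDA reduces both factors. It solves only $\mathcal O(\epsilon^{-2})$ inner problems, by exchanging minimum and maximum in a proximal subproblem, a device familiar from the concave case [20, 23]. It solves each one in $\mathcal O(\delta^{-1})$ steps under arbitrary convex constraints.

The lower bounds inherited from the concave case have order $L^2D\Delta\epsilon^{-3}$. In high dimension ours is larger by a factor of $LD/\epsilon$, which separates the two classes.

## 2 Preliminaries

### 2.1 Problem Model

We study

$$
\min_{x\in X}\ \Phi(x),\qquad \Phi(x):=\max_{y\in Y}f(x,y),
$$

where $X\subseteq\mathbb R^m$ is closed and convex and $Y\subset\mathbb R^n$ is compact and convex. A query at $(x,y)\in X\times Y$ returns $f(x,y)$ and $\nabla f(x,y)$. We count queries and place no restriction on $m$.

The function $\Phi$ may be nonsmooth, so we use the standard Moreau criterion [6, 11]. When $f$ is $L$-smooth, let

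$$
\operatorname{prox}(z):=\operatorname*{argmin}_{x\in X}\ \Phi(x)+L\|x-z\|^2 .
$$

A point $z$ is **$\epsilon$-stationary** if $2L\|z-\operatorname{prox}(z)\|\le\epsilon$.

**Notations.** Vector norms are Euclidean and matrix norms are operator norms. We write $\mathbb B(z,r)$ for a closed ball, $\Pi_K$ for the projection onto $K$, and $t_+=\max\{t,0\}$.

### 2.2 Normalized Updates

If $\varphi$ is differentiable and quasiconcave, then

$$
\varphi(q)\ge\varphi(y)\quad\Longrightarrow\quad\langle\nabla\varphi(y),q-y\rangle\ge0. \tag{1}
$$

The gradient direction thus defines a halfspace containing all better points. Suppose that every point within distance $R$ of the maximizer $y^*$ is better than the current iterate. Then the halfspace contains $y^*$ with margin $R$. A step of length $R$ along the gradient reduces the squared distance to $y^*$ by $R^2$, as in the analysis of the perceptron.

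At accuracy $\delta$, smoothness gives $R\asymp\sqrt{\delta/L}$ when $\nabla\varphi(y^*)=0$. If a constraint is active, the available radius is only of order $\delta/\|\nabla\varphi(y^*)\|$.

## 3 Algorithm Development

Two obstacles shape the design.

1. **The primal function is nonsmooth.** A best response to the current $x$ need not provide a descent direction for $\Phi$. We cannot smooth $\Phi$ by subtracting a quadratic in $y$, since that can destroy quasiconcavity.
2. **Constraints shrink the margin.** As Section 2.2 shows, an active constraint weakens the usual guarantee from $\delta^{-1}$ to $\delta^{-2}$.

### 3.1 Algorithm Development of BallGDA

**Local dual problem.** Fix $r=\epsilon/(2L)$. For an anchor $z\in X$, define

$$
X_z=X\cap\mathbb B(z,r),\qquad F_z(x,y)=f(x,y)+L\|x-z\|^2,\qquad \psi_z(y)=\min_{x\in X_z}F_z(x,y).
$$

The minimization is well conditioned and takes place in a small ball. Nine projected gradient steps therefore solve it accurately enough, however far $y$ has moved. The function $\psi_z$ is smooth and quasiconcave, and a near-maximizer of $\psi_z$ determines a good next anchor.

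**Searching for a ball.** The near-optimal superlevel set of $\psi_z$ contains a large ball centered at $c^*=y^*+\nabla\psi_z(y^*)/(2L)$. Its radius is $\sqrt{\operatorname{dist}(c^*,Y)^2+R^2}$ with $R=r/16$. This radius is a *known convex function of the center*. We therefore maintain an estimate $c_t$ of the center and query its projection onto $Y$. Correcting the observed direction by the gradient of the radius gives a halfspace containing $c^*$ with margin $R$. When $c_t\in Y$, the resulting update is ordinary normalized ascent.

> **Algorithm 1 (BallGDA).**
>
> **Input:** $z=z_0\in X$, any $\bar y\in Y$, and $L,D,\epsilon$. Set $r=\epsilon/(2L)$, $R=r/16$, and $N=\lfloor4D^2/R^2\rfloor+1$.
>
> Repeat the following epoch.
>
> 1. Set $c_0=\bar y+\nabla_yf(z,\bar y)/(2L)$.
> 2. For $t=0,\dots,N-1$:
>    - (a) Set $y_t=\Pi_Y(c_t)$.
>    - (b) Starting from $x=z$, apply $x\leftarrow\Pi_{X_z}\big(x-\nabla_xF_z(x,y_t)/(3L)\big)$ nine times. Call the result $x_t$.
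>    - (c) Record $V_t=F_z(x_t,y_t)$ and $w_t=\nabla_yf(x_t,y_t)/\|\nabla_yf(x_t,y_t)\|$. If this gradient is zero, take any unit vector.
>    - (d) Set $a_t=\sqrt{\|c_t-y_t\|^2+R^2}\;w_t-(c_t-y_t)$ and $u_t=a_t/\|a_t\|$.
>    - (e) Set $c_{t+1}=c_t+Ru_t$.
> 3. Let $z^+$ be an $x_t$ with the largest $V_t$.
> 4. If $\|z^+-z\|\le3r/4$, return $z$. Otherwise set $z\leftarrow z^+$.

### 3.2 Algorithm Development of BallGDA-C

In low dimension, a center-of-gravity rule locates $c^*$ faster than the perceptron. In each epoch, let $p_0$ be the Gaussian density with mean $c_0$ and covariance $\tau^2I$, where $\tau^2=R^2/4+4D^2/n$. **BallGDA-C** replaces step (e) by

$$
p_{t+1}(c)=p_t(c)\exp\!\Big(-\big(1-\tfrac2R\langle u_t,c-c_t\rangle\big)_+\Big),\qquad
c_{t+1}=\frac{\int c\,p_{t+1}(c)\,dc}{\int p_{t+1}(c)\,dc}, \tag{2}
$$

and uses $N=\lfloor4n\ln(1+16D^2/(nR^2))\rfloor+1$. The soft penalty makes the bound sharp throughout the transition between low and high dimension.

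## 4 Theoretical Analysis

### 4.1 Technical Challenges

- **Using directions at a constrained optimum.** The gradient norm at a query says little about the gradient norm at the maximizer. The inner step must make uniform progress without knowing the latter.
- **Placing many searches in one quasiconcave function.** A sum of hard inner problems is generally not quasiconcave. The lower bound must activate at most one of them at each $x$, using gates whose smoothness does not depend on their number.
- **Hiding information from an exact oracle.** The inner gradient may vanish only at maximizers. The slope that ensures this must reveal little about the maximizer and nothing about the next descent direction in $x$.

### 4.2 Assumptions

**Assumption 4.1 (Smoothness).** The gradient of $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ is $L$-Lipschitz.

**Assumption 4.2 (Quasiconcavity in $y$).** For each $x\in X$, the function $f(x,\cdot)$ is quasiconcave, and its gradient vanishes only at its global maximizers.

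**Assumption 4.3 (Diameter and initial gap).** The diameter of $Y$ is at most $D$, and $\Phi(z_0)-\inf_X\Phi\le\Delta$.

**Remark 4.4.** Assumption 4.2 is also known as pseudoconcavity, and it is the condition used in [7]. Its second clause excludes a small peak on an exactly constant background, where gradients give no guidance. The assumption holds for differentiable compositions $h(x,g(x,y))$ in which $g$ is concave in $y$ and $h$ has a positive derivative in its second argument. Ratios of affine functions satisfy it where the denominator is positive. Proposition F.1 covers such payoffs by requiring the assumptions only near $Y$.

### 4.3 Theoretical Results

The cost is the product of the number of epochs and the length of one inner search. Lemma C.1 bounds the first factor, and Lemma B.2 reduces the second to a search with margin $R$.

**Theorem 4.5.** *Let Assumptions 4.1–4.3 hold and let $\epsilon\le\min\{LD,\sqrt{L\Delta}\}$. BallGDA returns an $\epsilon$-stationary point after at most*

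$$
\Big(1+\frac{22L\Delta}{\epsilon^2}\Big)(10N+1)=\mathcal O\!\left(\frac{L^3D^2\Delta}{\epsilon^4}\right)
$$

*queries.*

**Theorem 4.6.** *Under the same conditions, BallGDA-C returns an $\epsilon$-stationary point after*

$$
\mathcal O\!\left(\frac{L\Delta}{\epsilon^2}\cdot n\ln\Big(1+\frac{L^2D^2}{n\epsilon^2}\Big)\right)
$$

*queries.*

For the lower bound we allow any *local oracle*. Its answer depends only on the germ of $f$ at the query, so two functions that agree near the query give the same answer.

**Theorem 4.7.** *There is a universal constant $C$ with the following property. Let $n\ge1$ and $\epsilon\le\min\{LD,\sqrt{L\Delta}\}/C$. There are a dimension $m$ and a finite family of $C^\infty$ payoffs satisfying Assumptions 4.1–4.3, with $X=\mathbb R^m$, $z_0=0$, and $Y$ a ball in $\mathbb R^n$, such that every randomized algorithm making at most*

$$
\frac1C\cdot\frac{L\Delta}{\epsilon^2}\cdot n\ln\Big(1+\frac{L^2D^2}{n\epsilon^2}\Big)
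$$

*queries to a local oracle fails, with probability greater than $1/2$, to return an $\epsilon$-stationary point on some member of the family.*

**Theorem 4.8 (One player).** *Let $\varphi:\mathbb R^n\to\mathbb R$ be $L$-smooth and quasiconcave, with gradient vanishing only at global maximizers. On a compact convex set of diameter at most $D$, a $\delta$-optimal point can be found with $\lfloor2LD^2/\delta\rfloor+2$ queries. For $\delta\le LD^2/C$, with $C$ universal, the deterministic and randomized worst-case complexities are both $\Theta\big(n\ln(1+LD^2/(n\delta))\big)$.*

**Remark 4.9.** For $n\ge L^2D^2/\epsilon^2$, Theorem 4.7 matches Theorem 4.5. For every $n$, the minimax complexity is the product of two one-player complexities. One is the cost $L\Delta/\epsilon^2$ of smooth nonconvex minimization [5]. The other is the cost of quasiconcave maximization to accuracy $\epsilon^2/L$.

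## 5 Conclusions and Limitations

We determined the oracle complexity of smooth nonconvex–quasiconcave minimax optimization in every inner dimension. In high dimension, replacing concavity by quasiconcavity raises the exponent of $1/\epsilon$ from three to four.

The results concern exact gradients. Our hard instances have arbitrarily small inner gradients, so a useful theory with additive noise would need further assumptions. The lower bound is for primal stationarity and does not cover the weaker goal of a pair with small partial gradients. Finally, BallGDA-C computes exact centroids, and we bound only its queries. BallGDA needs only projections and vector operations.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[2] J. Danskin. *The Theory of Max-Min*. Springer, 1967.

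[3] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[4] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[6] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

[7] E. Hazan, K. Levy, S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS*, 2015.

[8] C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

[9] S. Kakade, A. Ng. Online bounds for Bayesian algorithms. *NeurIPS*, 2004.

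[10] K. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 2001.

[11] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

[12] T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

[13] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Nesterov. Minimization methods for nonsmooth convex and quasiconvex functions. *Matekon*, 1984.

[16] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.

[17] P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

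[18] S. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.

[19] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[20] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. *NeurIPS*, 2019.

[21] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

[22] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

[23] J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

[24] P. Zhang, J. Zhang, S. Sra. Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. *SIAM Journal on Optimization*, 2023.

## Appendix A Related Works

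**Minimax Optimization.** Proximal regularization in $x$ and the associated dual function are standard tools for concave and Polyak–Łojasiewicz inner problems [12, 20, 22, 23]. The concave lower bounds [16, 21] are the closest predecessors of Theorem 4.7. Zhang et al. [24] ask which nonconvex–nonconcave problems have computable saddle points. They prove existence under geodesic quasiconvexity and quasiconcavity, while their rates assume convexity and concavity.

**Quasiconvex Optimization.** The margin analysis of normalized gradient methods is due to Nesterov [15], with extensions in [7, 10]. Representing a constrained solution as the projection of an unconstrained point is the idea behind Robinson's normal map [18]. Lemma B.2 adds the radius correction that makes this representation work with gradient directions. For convex functions, directions and subspace searches allow acceleration [17]. Theorem 4.8 rules out acceleration for quasiconvex functions, even with full gradients. The analysis of BallGDA-C combines the center-of-gravity argument [14] with a Gaussian comparison used in Bayesian online learning [9].

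**Lower Bound Techniques.** Our outer function is a variant of the chain of Carmon et al. [5], and we use their principle of hiding coordinates along random directions. Smooth gates that detect the end of a chain appear in [1]. Encoding an optimizer by a string that is revealed a few bits at a time follows [4, 14]. Our construction couples these devices so that each link stays invisible until an independent quasiconcave search is complete.

## Appendix B Supporting Lemmas

**Lemma B.1 (Known results).**

1. *(Sion [19].) Let $K$ and $Y$ be compact and convex. If $F$ is continuous on $K\times Y$, quasiconvex in its first argument, and quasiconcave in its second, then $\min_K\max_YF=\max_Y\min_KF$.*
2. *(Danskin [2].) Let $K$ be compact, and let $F$ and $\nabla_yF$ be continuous. If $F(\cdot,y)$ has a unique minimizer $x(y)$ over $K$ for each $y$, then $\min_KF(\cdot,y)$ is differentiable with gradient $\nabla_yF(x(y),y)$.*
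3. *(Grünbaum's inequality for log-concave densities [13].) Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$.*

**Lemma B.2 (A margin for the center).** *Let $\psi$ have a $\Lambda$-Lipschitz gradient, let $y^*$ maximize $\psi$ over $Y$, and let $R>0$. Put*

$$
c^*=y^*+\nabla\psi(y^*)/\Lambda,\qquad \rho(c)=\sqrt{\operatorname{dist}(c,Y)^2+R^2}.
$$

*Let $c\in\mathbb R^n$ and $y=\Pi_Y(c)$. Suppose that a unit vector $w$ satisfies $\langle w,q-y\rangle\ge0$ whenever $\psi(q)>\psi(y^*)-\Lambda R^2/2$. Then $a=\rho(c)w-(c-y)$ is nonzero, and*

$$
\langle a,c^*-c\rangle\ge R\|a\|.
$$

*Proof.* First-order optimality gives $\Pi_Y(c^*)=y^*$, so $\rho(c^*)^2=\|c^*-y^*\|^2+R^2$. By smoothness,

$$
\psi(q)\ge\psi(y^*)+\langle\nabla\psi(y^*),q-y^*\rangle-\frac\Lambda2\|q-y^*\|^2
=\psi(y^*)+\frac\Lambda2\big(\|c^*-y^*\|^2-\|q-c^*\|^2\big).
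$$

The hypothesis on $w$ therefore applies to every $q$ with $\|q-c^*\|<\rho(c^*)$. Letting $q$ tend to $c^*-\rho(c^*)w$ yields

$$
\langle w,c^*-y\rangle\ge\rho(c^*). \tag{3}
$$

The function $\rho$ is convex and differentiable, with $\nabla\rho(c)=(c-y)/\rho(c)$. Hence

$$
\rho(c^*)\ge\rho(c)+\frac{\langle c-y,c^*-c\rangle}{\rho(c)}.
$$

Substituting this into (3) and multiplying by $\rho(c)$ gives

$$
\langle a,c^*-c\rangle\ge\rho(c)^2-\rho(c)\langle w,c-y\rangle=\frac{\|a\|^2+R^2}{2}\ge R\|a\|.
$$

The equality uses $\|c-y\|^2=\rho(c)^2-R^2$. Finally, $a\ne0$ because $\rho(c)>\|c-y\|$. ∎

## Appendix C Proof of Theorem 4.5

Each $F_z(\cdot,y)$ is $L$-strongly convex and $3L$-smooth. Its maximum over $y\in Y$, namely $\Phi+L\|\cdot-z\|^2$, is also $L$-strongly convex. Define

$$
\Psi(z)=\min_{x\in X_z}\Phi(x)+L\|x-z\|^2,\qquad \eta=Lr^2/256=LR^2.
$$

Let $z^\circ$ be the minimizer defining $\Psi(z)$, and let $x_z(y)$ be the minimizer defining $\psi_z(y)$.

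**Lemma C.1 (Stationarity bound).** *Suppose that every epoch produces $z^+\in X$ with $\|z^+-z^\circ\|<r/4$. Then the algorithm stops within $1+22L\Delta/\epsilon^2$ epochs and returns an $\epsilon$-stationary point.*

*Proof.* If the stopping test holds, then $\|z^\circ-z\|<r$. The ball constraint is inactive, so convexity gives $z^\circ=\operatorname{prox}(z)$. Thus $2L\|z-\operatorname{prox}(z)\|<2Lr=\epsilon$.

Otherwise $\|z^\circ-z\|>r/2$. Since $z^\circ\in X_{z^+}$,

$$
\Psi(z^+)\le\Phi(z^\circ)+\frac{Lr^2}{16}
=\Psi(z)-L\|z^\circ-z\|^2+\frac{Lr^2}{16}
\le\Psi(z)-\frac{3Lr^2}{16}.
$$

We have $\Psi(z_0)\le\Phi(z_0)$ and $\Psi\ge\inf_X\Phi$. This case therefore occurs at most $16\Delta/(3Lr^2)\le22L\Delta/\epsilon^2$ times. ∎

The next two lemmas concern a single epoch. Neither depends on how $c_1,c_2,\dots$ are chosen.

**Lemma C.2 (The local dual).**

1. *The gradient $\nabla\psi_z(y)=\nabla_yf(x_z(y),y)$ is $2L$-Lipschitz.*
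2. *We have $\max_Y\psi_z=\Psi(z)$, and $\frac L2\|x_z(y)-z^\circ\|^2\le\Psi(z)-\psi_z(y)$ for all $y\in Y$.*
3. *For each $t$, $\frac L2\|x_t-x_z(y_t)\|^2\le V_t-\psi_z(y_t)\le\eta$.*

**Lemma C.3 (Progress or success).** *There is a point $c^*$ with $\|c_0-c^*\|\le2D$ such that the following hold.*

1. *If $V_t\le\Psi(z)-\eta$, then $\langle u_t,c^*-c_t\rangle\ge R$.*
2. *If $V_t>\Psi(z)-\eta$ for some $t$, then $\|z^+-z^\circ\|<r/4$.*

### C.1 Proof of Lemma C.2

Write $x=x_z(y)$ and $x'=x_z(y')$. Strong convexity and the two optimality conditions imply

$$
L\|x-x'\|^2\le\langle\nabla_xF_z(x',y')-\nabla_xF_z(x',y),x-x'\rangle\le L\|y-y'\|\,\|x-x'\|.
$$

So $x_z$ is $1$-Lipschitz. Part 1 follows from Lemma B.1(2) and Assumption 4.1.

Lemma B.1(1) on $X_z\times Y$ gives $\max_Y\psi_z=\Psi(z)$. For $y\in Y$, strong convexity gives

$$
\psi_z(y)+\frac L2\|z^\circ-x_z(y)\|^2\le F_z(z^\circ,y)\le\Psi(z).
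$$

This proves part 2.

For part 3, let $x^0=z,\dots,x^9=x_t$ be the projected gradient iterates, and put $d_k=\|x^k-x_z(y_t)\|$. The point $x^{k+1}$ minimizes over $X_z$ the quadratic upper model at $x^k$ with curvature $3L$. By $L$-strong convexity, this model exceeds $F_z(\cdot,y_t)$ at $x_z(y_t)$ by at most $Ld_k^2$. Hence

$$
\frac L2d_{k+1}^2\le F_z(x^{k+1},y_t)-\psi_z(y_t)\le Ld_k^2-\frac{3L}2d_{k+1}^2.
$$

It follows that $d_{k+1}^2\le d_k^2/2$. Since $d_0\le r$, we obtain $V_t-\psi_z(y_t)\le Ld_8^2\le\eta$. ∎

### C.2 Proof of Lemma C.3

Let $y^*$ maximize $\psi_z$ over $Y$, and put $c^*=y^*+\nabla\psi_z(y^*)/(2L)$. Since $r\le D/2$,

$$
\|c_0-c^*\|\le D+\frac{\|\nabla_yf(z,\bar y)-\nabla_yf(x_z(y^*),y^*)\|}{2L}\le D+\frac{D+r}2\le2D.
$$

Suppose that $V_t\le\Psi(z)-\eta$. Every $q$ with $\psi_z(q)>\Psi(z)-\eta$ satisfies

$$
F_z(x_t,q)\ge\psi_z(q)>F_z(x_t,y_t),
$$

and so $f(x_t,q)>f(x_t,y_t)$. The point $y^*$ is such a $q$. Assumption 4.2 therefore shows that $\nabla_yf(x_t,y_t)\ne0$, and (1) gives $\langle w_t,q-y_t\rangle\ge0$ for all such $q$. Lemma B.2 with $\Lambda=2L$ proves part 1.

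For part 2, let $t$ be the index selected in step 3. Then $V_t>\Psi(z)-\eta$, so $\psi_z(y_t)>\Psi(z)-2\eta$. By Lemma C.2,

$$
\|z^+-z^\circ\|\le\sqrt{2\eta/L}+\sqrt{4\eta/L}=(2+\sqrt2)\frac r{16}<\frac r4. \qquad ∎
$$

### C.3 Completing the Proof

Suppose that $V_t\le\Psi(z)-\eta$ throughout an epoch. Then for every $t$,

$$
\|c_{t+1}-c^*\|^2=\|c_t-c^*\|^2-2R\langle u_t,c^*-c_t\rangle+R^2\le\|c_t-c^*\|^2-R^2.
$$

This implies $NR^2\le4D^2$, contrary to the choice of $N$. Hence Lemma C.3(2) applies in every epoch, and Lemma C.1 gives correctness and the number of epochs. Each epoch makes $10N+1$ queries. ∎

## Appendix D Proof of Theorem 4.6

**Lemma D.1.** *Suppose that $\|c_0-c^*\|\le2D$, the centers follow (2), and $\langle u_t,c^*-c_t\rangle\ge R$ for all $t<N$. Then $N\le4n\ln(1+16D^2/(nR^2))$.*

*Proof.* Put $Z_t=\int p_t$, so that $Z_0=1$. Each $p_t$ is log-concave. By Lemma B.1(3), the halfspace $\langle u_t,c-c_t\rangle\le0$ carries at least a $1/e$ fraction of its mass. The update multiplies the density there by at most $1/e$, and elsewhere by at most one. Thus

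$$
Z_{t+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z_t\le e^{-1/4}Z_t.
$$

Let $\nu$ be the Gaussian with mean $c^*$ and covariance $(R^2/4)I$, and let $g$ be a standard normal variable. The margin condition and the inequality $(g-1)_+\le g_+^2/4$ give

$$
\mathbb E_{c\sim\nu}\big(1-\tfrac2R\langle u_t,c-c_t\rangle\big)_+\le\mathbb E(g-1)_+\le\frac18.
$$

By Jensen's inequality,

$$
-\frac N4\ge\ln Z_N\ge\mathbb E_\nu\ln\frac{p_N}{\nu}\ge-\mathrm{KL}(\nu\|p_0)-\frac N8.
$$

So $N\le8\,\mathrm{KL}(\nu\|p_0)$. The choice of $\tau$ gives

$$
\mathrm{KL}(\nu\|p_0)=\frac n2\ln\frac{4\tau^2}{R^2}+\frac{nR^2/4+\|c^*-c_0\|^2}{2\tau^2}-\frac n2\le\frac n2\ln\Big(1+\frac{16D^2}{nR^2}\Big). \qquad ∎
$$

BallGDA-C takes more steps than Lemma D.1 permits, so Lemma C.3(2) applies in every epoch. Lemma C.1 bounds the number of epochs, and each costs $10N+1$ queries. The theorem follows from $R=\epsilon/(32L)$ and the inequality $\ln(1+\beta t)\le\beta\ln(1+t)$ for $\beta\ge1$. ∎

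## Appendix E Proof of Theorem 4.7

We work in normalized units and rescale at the end. Let $Y=\mathbb B(0,B)\subset\mathbb R^n$ with $B\ge6$. Fix a $C^\infty$ function $s$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing on $[0,1]$. All constants hidden by $\mathcal O(\cdot)$ are universal.

The first lemma supplies the inner search. It consists of a plateau $S_b$ with one small well, and a slight slope $G_b$ that reveals the location of the well only gradually.

**Lemma E.1 (One inner search).** *There is an integer $J\ge\frac n3\ln(1+\frac{B^2}{36n})$ such that each $b\in\{\pm1\}^J$ has a point $\theta_b\in Y$, affine functions $\ell^b_1,\dots,\ell^b_J$, and $C^\infty$ functions $S_b,G_b:\mathbb R^n\to[0,1]$ with the following properties.*

1. *$S_b(\theta_b)=G_b(\theta_b)=0$, and both functions have gradients and Hessians of norm $\mathcal O(1)$.*
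2. *For $\alpha\ge0$ and $\beta>0$, the function $-\alpha S_b-\beta G_b$ is quasiconcave, and its gradient vanishes only at global maximizers.*
3. *The function $\ell_j^b$ depends only on $b_1,\dots,b_j$. For any $y$ and any $b_1,\dots,b_{j-1}$, at least one choice of $b_j$ gives $\ell_j^b(y)\ge1$.*
4. *If $y\in Y$ and $\ell_j^b(y)\ge1$, then $S_b=1$ near $y$, and the germ of $G_b$ at $y$ depends only on $b_1,\dots,b_j$.*

We attach one such search to each link of a chain of length $T$. Let $\sigma(t)=1/(1+e^{-t})$. For $\xi\in\mathbb R^T$, with the convention $\xi_0=4$, define

$$
K_i(\xi)=s(\xi_{i-1}-3)\,\sigma(\xi_i),\qquad K(\xi)=-\sum_{i=1}^TK_i(\xi),
$$

$$
\Gamma_i(\xi)=\sum_{l=i}^Ts(\xi_l-1),\qquad \chi_i(\xi)=s(\xi_{i-1}-2)\big(1-s(\Gamma_i(\xi))\big).
$$

For strings $b^1,\dots,b^T\in\{\pm1\}^J$, put

$$
A(\xi,y)=K(\xi)-\sum_{i=1}^T\chi_i(\xi)\Big[\big(1-K_i(\xi)\big)S_{b^i}(y)+G_{b^i}(y)\Big]. \tag{4}
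$$

Write $x=(x^1,\dots,x^T)\in(\mathbb R^d)^T$. Choose $v_i\in\{\pm d^{-1/2}\}^d$ and set $\xi_i(x)=\langle v_i,x^i\rangle$. The hard payoff is

$$
f(x,y)=\frac\mu2\|x\|^2+\gamma(x)A(\xi(x),y),\qquad \gamma(x)=1-s\Big(\frac{\|x\|}{C_0\sqrt T}-1\Big), \tag{5}
$$

where $\mu=\sigma'(4)/5$ and $C_0\ge1$ is a sufficiently large universal constant.

**Lemma E.2 (Properties of the payoff).** *The payoff (5) satisfies Assumption 4.2. Both $f$ and $\Phi$ are $L_0$-smooth for a universal $L_0\ge1$, and $\Phi(0)-\inf\Phi\le T$. Moreover, $\|\nabla\Phi(x)\|\ge\mu$ whenever $\xi_T(x)<1$ or $\|x\|\ge C_0\sqrt T$.*

**Lemma E.3 (Slow discovery).** *Let $TJ\ge16$ and $d=\lceil8C_0^2T\ln(T^2J)\rceil$. Draw all $b^i$ and $v_i$ independently and uniformly. A deterministic algorithm making at most $TJ/16$ local queries outputs a point with $\|\nabla\Phi\|\ge\mu$ with probability at least $5/8$.*

### E.1 Proof of Lemma E.1

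**Encoding the maximizer.** Set

$$
M=B^2/36,\qquad k=\min\{n,\lfloor M\rfloor\},\qquad h=1+\lfloor\log_4(M/k)\rfloor,\qquad J=kh.
$$

If $n\le M$, then $k=n$ and $\ln(1+M/n)\le\ln2+h\ln4\le3h$. If $n>M$, then $J\ge M/2$ and $n\ln(1+M/n)\le M$. In both cases $J$ satisfies the stated bound.

Split $b$ into $k$ consecutive groups of $h$ signs, denoted $b_{p,l}$. For $p\le k$, define

$$
(\theta_b)_p=3\sum_{l=1}^hb_{p,l}2^{h-l},
$$

and set the remaining coordinates to zero. Then $\|\theta_b\|^2\le9k4^h\le B^2$. For $j=(p-1)h+l$, define

$$
\ell_j^b(y)=1-b_{p,l}\Big(y_p-3\sum_{l'<l}b_{p,l'}2^{h-l'}\Big).
$$

The two choices of $b_j$ give values that sum to $2$, which proves part 3. Each $\ell_j^b$ is $1$-Lipschitz and is at most $2B+1$ on $Y$. Since $2^{h-l}-\sum_{l'>l}2^{h-l'}=1$,

$$
\ell_j^b(\theta_b)\le-2. \tag{6}
$$

**A convex guide.** Let $\omega(v)=\sqrt{1+\|v\|^2}-1$. This function is convex and nonnegative, and its gradient and Hessian have norm at most one. Set $\lambda=1/(8B+4)$ and $\kappa=\lambda^J/8$, and define

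$$
t_j(y)=\lambda^j\ell_j^b(y)\quad(j\le J),\qquad t_{J+1}(y)=\lambda^{J+1}\omega(y-\theta_b).
$$

Let $U_1,\dots,U_{J+1}$ be independent, with a common even $C^\infty$ density supported in $[-1,1]$. Put

$$
H_b(y)=\mathbb E\max_{j\le J+1}\{t_j(y)+\kappa U_j\}.
$$

The smoothed maximum is convex, coordinatewise nondecreasing, and $C^\infty$, with bounded first and second derivatives. So $H_b$ is convex and $C^\infty$, with bounded first and second derivatives. These bounds may depend on $B$ and $J$.

We have $H_b\ge t_{J+1}$ everywhere. On $\mathbb B(\theta_b,1)$, inequality (6) gives $t_j\le-\lambda^J$ for all $j\le J$. The last piece then always attains the maximum, so $H_b=t_{J+1}$ on that ball.

**The plateau and the slope.** Define

$$
S_b(y)=s\big(3\omega(y-\theta_b)\big),\qquad G_b(y)=\zeta\,\frac{H_b(y)}{1+H_b(y)}.
$$

Choose a single $\zeta\in(0,1]$ so small that every $G_b$ has gradient and Hessian of norm at most one. This proves part 1.

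Outside $\mathbb B(\theta_b,1)$ we have $3\omega(y-\theta_b)\ge3(\sqrt2-1)>1$. Consequently $S_b=s(3H_b/\lambda^{J+1})$ on all of $\mathbb R^n$. It follows that $-\alpha S_b-\beta G_b$ is the composition of the convex function $H_b$ with a scalar function whose derivative is strictly negative. This proves part 2.

Finally, suppose that $y\in Y$ and $\ell_j^b(y)\ge1$. By (6), $\|y-\theta_b\|\ge3$, so $S_b=1$ near $y$. For every $j'>j$, including $j'=J+1$,

$$
t_{j'}(y)\le\lambda^{j+1}(2B+1)=\lambda^j/4<t_j(y)-2\kappa.
$$

The strict inequality between the two pieces persists near $y$. There, no piece after the $j$th can attain the maximum defining $H_b$. This proves part 4. ∎

### E.2 Proof of Lemma E.2

**At most one gate is open.** Suppose that $i<i'$ and $\chi_{i'}(\xi)>0$. Then $\xi_{i'-1}>2$, so $\Gamma_i(\xi)\ge1$ and $\chi_i(\xi)=0$.

For each $x$, the function $f(x,\cdot)$ is therefore either constant, or a constant plus a function of the form in Lemma E.1(2). Assumption 4.2 follows. Each bracket in (4) is nonnegative and vanishes at $\theta_{b^i}\in Y$, so

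$$
\Phi(x)=\frac\mu2\|x\|^2+\gamma(x)K(\xi(x)). \tag{7}
$$

Since $-T\le K\le0$, we have $\Phi(0)-\inf\Phi\le T$.

**Smoothness.** Nonnegativity of $s$ implies $s'(t)^2\le2\|s''\|_\infty s(t)$. Hence

$$
\|\nabla\Gamma_i\|^2\le2\|s''\|_\infty\Gamma_i,\qquad\|\nabla^2\Gamma_i\|\le\|s''\|_\infty.
$$

The derivatives of $s(\Gamma_i)$ vanish where $\Gamma_i\ge1$. So $\chi_i$ has gradient and Hessian of norm $\mathcal O(1)$, uniformly in $i$ and $T$.

Because $s$ is flat at $0$ and $1$, all derivatives of $\chi_i$ vanish wherever $\chi_i=0$. At any point, at most one summand in (4) therefore contributes to the value, gradient, or Hessian. The gradient of $K$ has bounded entries, and its Hessian is tridiagonal with bounded entries. Thus

$$
|A|=\mathcal O(T),\qquad\|\nabla A\|=\mathcal O(\sqrt T),\qquad\|\nabla^2A\|=\mathcal O(1),
$$

and the same bounds hold for $K$.

The linear map $x\mapsto\xi(x)$ has orthonormal rows. Also $\|\nabla\gamma\|=\mathcal O(T^{-1/2})$ and $\|\nabla^2\gamma\|=\mathcal O(T^{-1})$, uniformly over $C_0\ge1$. The product rule now shows that (5) and (7) are $\mathcal O(1)$-smooth.

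**Large primal gradients.** If $\|x\|\ge C_0\sqrt T$, the preceding bounds give

$$
\|\nabla\Phi(x)\|\ge\mu C_0\sqrt T-\mathcal O(\sqrt T)\ge\mu,
$$

once $C_0$ is large enough.

Otherwise $\gamma=1$ near $x$. If $\xi_T(x)<1$, let $j\ge1$ be the first index with $\xi_j<4$. Then $s(\xi_{j-1}-3)=1$. Every $K_i$ is coordinatewise nondecreasing, so $\partial_jK\le-\sigma'(\xi_j)$. The derivative of $\Phi$ along the unit vector $v_j$ in block $j$ is therefore at most $\mu\xi_j-\sigma'(\xi_j)$. For $|\xi_j|\le4$ this is at most $4\mu-5\mu=-\mu$. For $\xi_j<-4$ it is at most $-4\mu$. ∎

### E.3 Proof of Lemma E.3

**The next link is invisible on the plateau.** Suppose that $\xi_l<1$ for all $l\ge i$ and that $S_{b^i}(y)=1$. Then $K_l=\chi_l=0$ for $l>i$, and the terms with $l<i$ do not involve $\xi_i,\dots,\xi_T$.

Moreover, $\chi_i=s(\xi_{i-1}-2)$, which equals one whenever $K_i\ne0$. The terms with index $i$ in (4) therefore sum to

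$$
-K_i-\chi_i\big(1-K_i+G_{b^i}(y)\big)=-s(\xi_{i-1}-2)\big(1+G_{b^i}(y)\big). \tag{8}
$$

In this region, $A$ is thus independent of $\xi_i,\dots,\xi_T$ and of $b^{i+1},\dots,b^T$.

**A simulated oracle.** Treat the output as one more query, with $y=0$. The total number of queries is then at most $TJ/8$.

Concatenate $b^1,\dots,b^T$ into one string. On a query $(x,y)$, the simulator reveals new signs in order, until a newly revealed sign $b^i_j$ satisfies $\ell_j^{b^i}(y)\ge1$. Call $i$ the *stage* of the query. If the string runs out first, the simulation aborts. Otherwise, the simulator answers with the germ at $(x,y)$ of the payoff obtained by replacing $v_i,\dots,v_T$ with zero.

By Lemma E.1(4) and (8), this answer is determined by the revealed signs and by $v_1,\dots,v_{i-1}$. Call a query of stage $i$ *typical* if

$$
\|x\|>2C_0\sqrt T\qquad\text{or}\qquad\xi_l(x)<1\ \text{ for all }l\ge i.
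$$

For a typical query, the simulated germ is the true germ. In the first case $\gamma$ vanishes near $x$. In the second case (8) applies near $(x,y)$.

**The simulation rarely aborts.** Condition on all $v_i$ and on the signs revealed so far. These determine the current query, and the next sign is uniform. By Lemma E.1(3), that sign ends the query with probability at least $1/2$. Each query therefore reveals at most two signs in expectation. An abort requires all $TJ$ signs to be revealed, so by Markov's inequality its probability is at most $1/4$.

**Queries are typically hidden from later links.** Fix a query index $t$ and an index $l\le T$. Condition on all signs and on all $v_{l'}$ with $l'\ne l$. Stages never decrease, and answers at stages at most $l$ do not involve $v_l$. The conditioning therefore determines whether query $t$ occurs with stage at most $l$. If it does, the conditioning also determines its point $x$.

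When $\|x\|\le2C_0\sqrt T$, Hoeffding's inequality gives

$$
\Pr\big(\langle v_l,x^l\rangle\ge1\big)\le\exp\Big(-\frac d{8C_0^2T}\Big)\le\frac1{T^2J}.
$$

There are at most $T^2J/8$ pairs $(t,l)$. An atypical query therefore occurs with probability at most $1/8$.

With probability at least $5/8$, the simulation does not abort and all queries are typical. On this event, induction shows that the real and simulated executions coincide. The output is typical, so Lemma E.2 gives $\|\nabla\Phi\|\ge\mu$ there. ∎

### E.4 Completing the Proof

Set

$$
\alpha=\frac{2L_0\epsilon}{\mu L},\qquad T=\Big\lfloor\frac{L_0\Delta}{L\alpha^2}\Big\rfloor,\qquad B=\frac D{2\alpha},\qquad
\tilde f(x,y)=\frac{L\alpha^2}{L_0}f\Big(\frac x\alpha,\frac y\alpha\Big).
$$

For a large enough universal $C$, the condition on $\epsilon$ ensures that $T\ge16$ and $B\ge6$. By Lemma E.2, $\tilde f$ satisfies Assumptions 4.1–4.3 with inner domain $\mathbb B(0,D/2)$. Its primal function $\tilde\Phi$ is $L$-smooth. The bound $\|\nabla\Phi\|\ge\mu$ becomes $\|\nabla\tilde\Phi\|\ge2\epsilon$.

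A point with such a gradient is not $\epsilon$-stationary. Indeed, $p=\operatorname{prox}(z)$ satisfies $\nabla\tilde\Phi(p)=2L(z-p)$. Every $\epsilon$-stationary point therefore has

$$
\|\nabla\tilde\Phi(z)\|\le3L\|z-p\|\le3\epsilon/2.
$$

Apply Lemma E.3 for each value of the algorithm's random seed, and average. Some fixed member of the family makes the algorithm fail with probability at least $5/8$ if it uses at most $TJ/16$ queries. Finally,

$$
T=\Omega\Big(\frac{L\Delta}{\epsilon^2}\Big),\qquad
J\ge\frac n3\ln\Big(1+\frac{B^2}{36n}\Big)=\Omega\Big(n\ln\Big(1+\frac{L^2D^2}{n\epsilon^2}\Big)\Big),
$$

where we used $\ln(1+\beta t)\ge\beta\ln(1+t)$ for $0\le\beta\le1$. ∎

## Appendix F Additional Results

### F.1 Proof of Theorem 4.8

Take $\psi=\varphi$, $\Lambda=L$, and $R=\sqrt{2\delta/L}$ in Lemma B.2. Start from $c_0=\bar y+\nabla\varphi(\bar y)/L$, which satisfies $\|c_0-c^*\|\le2D$. Run steps (a), (d), and (e), with $w_t$ the normalized gradient of $\varphi$ at $y_t$, and return the best $y_t$.

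If $\varphi(y_t)\le\max_Y\varphi-\delta$, then (1) and Lemma B.2 give margin $R$. As in Section C.3, this cannot hold for each of the first $\lfloor2LD^2/\delta\rfloor+1$ steps. Using (2) and Lemma D.1 instead gives the dimension-dependent upper bound.

For the lower bound, take $\varphi=-S_b-G_b$ with uniformly random $b$. It is $L_1$-smooth for a universal $L_1$, and its maximum is zero. Use the simulator of Section E.3 with one string, again counting the output as a query. By Lemma E.1(4), the revealed signs determine the true answers.

With at most $J/8$ queries, the simulation aborts with probability at most $1/4$. If it does not abort, the output has $S_b=1$, and its error is at least one. Rescale to $(L\alpha^2/L_1)\varphi(y/\alpha)$, with $\alpha^2=2L_1\delta/L$ and $B=D/(2\alpha)$. The error becomes at least $2\delta$, and $J=\Omega\big(n\ln(1+LD^2/(n\delta))\big)$. ∎

### F.2 Payoffs That Are Quasiconcave Only Near the Domain

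**Proposition F.1.** *Let $0<W\le D$. Suppose that Assumption 4.3 holds, and that Assumptions 4.1 and 4.2 hold with $y$ restricted to $\mathcal U=\{y:\operatorname{dist}(y,Y)<W\}$. For $\epsilon\le\min\{LW,\sqrt{L\Delta}\}$, an $\epsilon$-stationary point can be found with $\mathcal O\big((D/W)L^3D^2\Delta\epsilon^{-4}\big)$ queries.*

*Proof.* Keep $r$ and $\eta=Lr^2/256$. Run Algorithm 1 with

$$
\Lambda=8LD/W,\qquad R=\sqrt{2\eta/\Lambda},\qquad c_0=\bar y+\nabla_yf(z,\bar y)/\Lambda,
$$

and $N=\lfloor4D^2/R^2\rfloor+1$. Put $g=\nabla\psi_z(y^*)$ and $c^*=y^*+g/\Lambda$. As before, $\|c_0-c^*\|\le2D$.

In Appendix C, the only further points outside $Y$ that are needed are those used to prove (3). They may be taken arbitrarily close to $q^*=c^*-\rho(c^*)w_t$. Since $\mathcal U$ is open and convex, it suffices to show that $q^*\in\mathcal U$.

Let $v=\nabla_yf(x_t,y_t)=\|v\|w_t$. Then $\|g-v\|\le L(D+2r)\le2LD$, and $0\le\rho(c^*)-\|g\|/\Lambda\le R$. Therefore

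$$
\|q^*-y^*\|\le\frac{\|g-v\|}\Lambda+\Big|\frac{\|v\|}\Lambda-\rho(c^*)\Big|\le\frac{2\|g-v\|}\Lambda+R\le\frac W2+\frac W{32}<W.
$$

The proof of Theorem 4.5 now applies with $N=\mathcal O\big((D/W)L^2D^2/\epsilon^2\big)$. ∎
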